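# On the Decidability of Verification beyond Relaxed Atomics

Claude

*Autonomous unpublished manuscript*

**Abstract.** State reachability for finite-state programs is decidable under relaxed atomics, which guarantee only coherence and the absence of causality cycles. Conrado and Pavlogiannis recently proved it undecidable under Release/Acquire, even without Read-Modify-Write (RMW) operations. We ask how much ordering can be added to relaxed atomics before decidability is lost.

Fix any cyclic litmus test that relaxed atomics allow, and any number $k$. We prove that reachability is undecidable under every coherent model that forbids this test and admits all executions that are sequentially consistent on each set of $k$ locations. Hence, among the extensions of the relaxed model by forbidden cycles with boundedly many conflict segments, only the relaxed model itself is decidable. For arbitrary sets of forbidden cycles, we prove undecidability whenever plain accesses stay relaxed and some further litmus test with a stale read is forbidden. Finally, we classify the fragments of the RC11 atomics that contain relaxed reads and writes: such a fragment is decidable exactly when it has no releasing instruction or no acquiring instruction. In particular, relaxed accesses with sequentially consistent fences are undecidable.

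## 1 Introduction

A weak memory model is usually specified by axioms that forbid cycles in an execution graph [6, 13]. The edges of this graph record the program order (po), the write that each read observes (rf), the order of the writes to each location (mo), and the writes that overwrite what a read observed (fr). The weakest atomic accesses of C/C++ are the relaxed ones. In the RC11 model [15], they guarantee that each location on its own is sequentially consistent (*coherence*) and that $\mathsf{po}\cup\mathsf{rf}$ is acyclic. We write $\mathsf{Coh}$ for the model with the first guarantee and $\mathsf{Rlx}$ for the model with both.

The decidability of state reachability has mostly been settled one model at a time. The problem is decidable under Sequential Consistency (SC), under TSO and PSO [7], under Strong, Weak and Localized Release/Acquire [14, 18], and under relaxed atomics [3]. It is undecidable under POWER [2] and under Release/Acquire [1].

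Conrado and Pavlogiannis [9] recently showed that the last result needs no RMWs. Since close variants of Release/Acquire are decidable, they suggest that undecidability hinges on the particular axioms of that model. Which guarantees, then, can be added to $\mathsf{Rlx}$ without losing decidability?

**Our contributions.** We describe a forbidden cycle by its *shape*, the cyclic sequence of its event types and edge labels. Litmus tests such as message passing, store buffering, 2+2W and IRIW are shapes. We call mo-edges and fr-edges *conflict edges*. A shape is *proper* if it has a conflict edge and at least two separate runs of po-edges; all other shapes are already forbidden by $\mathsf{Rlx}$. We write $M[\Sigma]$ for the model $M$ with the shapes of $\Sigma$ forbidden.

Let $\mathsf{SC}_k$ consist of the executions in which every cycle has conflict edges on more than $k$ locations. Then $\mathsf{SC}_1$ is Release/Acquire, and $\mathsf{SC}_1\supseteq\mathsf{SC}_2\supseteq\cdots$ decreases to SC. Our main result shows that forbidding one proper shape suffices for undecidability, whichever shape it is.

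**Theorem 1.** *Let $\sigma$ be a proper shape and $k\ge1$. Reachability is undecidable under every model $M$ with $\mathsf{SC}_k\subseteq M\subseteq\mathsf{Coh}[\sigma]$. This holds for programs that use only plain reads, plain writes and the event types of $\sigma$, and whose numbers of threads and locations depend only on $\sigma$ and $k$.*

The undecidability theorem of [9] is the case $M=\mathsf{SC}_1$, with message passing as $\sigma$. In general, $M$ need not be causally consistent or given by axioms.

Call a set of shapes *bounded* if, for some $k$, the conflict edges of each shape lie in at most $k$ of its po-free segments. Every finite set is bounded. So is the set described by finitely many axioms in the style of Release/Acquire, which compose the four basic relations with happens-before.

**Theorem 2.** *Let $\Sigma$ be a bounded set of shapes. Reachability under $\mathsf{Rlx}[\Sigma]$ is decidable if and only if $\mathsf{Rlx}[\Sigma]=\mathsf{Rlx}$, which holds if and only if $\Sigma$ contains no proper shape.*

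Thus a decidable model that forbids further shapes must have an unbounded axiom, as SC, TSO and Strong Release/Acquire do. Language models have such axioms too, but they use program order only next to fences or annotated accesses. In that case we say that *plain accesses are relaxed* (Section 2.3 gives a slightly more liberal definition). Such axioms do not restore decidability once they forbid a *stale* proper shape, that is, one in which a read is entered by po and left by fr.

**Theorem 3.** *Let $\Sigma$ be any set of shapes under which plain accesses are relaxed. If $\Sigma$ contains a stale proper shape, then reachability under $\mathsf{Rlx}[\Sigma]$ is undecidable.*

Finally, we turn to C/C++. A write, RMW or fence is *releasing* if its mode is rel, acqrel or sc. A read, RMW or fence is *acquiring* if its mode is acq, acqrel or sc.

**Theorem 4.** *Let $\mathcal L$ be a set of atomic event types of RC11 that contains relaxed reads and relaxed writes. Reachability under RC11 for programs over $\mathcal L$ is decidable if and only if $\mathcal L$ has no releasing type or no acquiring type.*

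Fragments with release writes and acquire reads are undecidable by [9]. Theorem 4 also covers those whose only synchronization is sequentially consistent, such as relaxed accesses with SC fences. Its decidable side adapts the method of [3].

## 2 Preliminaries

In this section we define programs, memory models and shapes.

**General notation.** We write $R^?$, $R^+$ and $R^{-1}$ for the reflexive closure, transitive closure and inverse of a relation $R$. Composition is written $R;R'$, and $[S]$ is the identity on $S$. A *cycle* is a closed walk with at least one edge. It may repeat vertices.

### 2.1 Concurrent Programs

A *type* is an operation together with an access mode. The operations are read (R), write (W), RMW (U) and fence (F). Writes and RMWs are *writing*, and reads and RMWs are *reading*. We fix a finite set of types with one distinguished read type and one distinguished write type, called *plain*. A single mode is allowed.

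A *label* consists of a type and, except for fences, a location and the values read or written. A *program* is a finite set of threads. Each thread is a finite transition system over labels, with an initial and a final state.

### 2.2 Memory Models

**Executions.** An *execution* $G=\langle E,\mathsf{po},\mathsf{rf},\mathsf{mo}\rangle$ has a finite set $E$ of events, each with a thread and a label.

- The relation po is a strict total order on the events of each thread.
- The relation rf connects each reading event $e$ to exactly one other event $\mathrm{wr}(e)$, its *writer*, which writes the value of $e$ to the location of $e$. The edge leads from $\mathrm{wr}(e)$ to $e$.
- The relation mo, also written $\prec$, is a strict total order on the writing events of each location.

As in [9], locations have no initial values. We let $\mathsf{fr}=(\mathsf{rf}^{-1};\mathsf{mo})\setminus[E]$ and $\mathsf{com}=\mathsf{rf}\cup\mathsf{mo}\cup\mathsf{fr}$. A subscript restricts a relation to a location or a set of locations.

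**Models.** A *model* is a set of executions. We use the following ones.

- $\mathsf{Coh}$ requires that $\mathsf{po}_x\cup\mathsf{com}_x$ is acyclic for every location $x$.
- $\mathsf{Rlx}$ additionally requires that $\mathsf{po}\cup\mathsf{rf}$ is acyclic.
- $\mathsf{SC}_k$ requires that $\mathsf{po}\cup\mathsf{rf}\cup\mathsf{mo}_X\cup\mathsf{fr}_X$ is acyclic for every set $X$ of at most $k$ locations.
- $\mathsf{SC}$ requires that $\mathsf{po}\cup\mathsf{com}$ is acyclic.

Note that $\mathsf{SC}_k\subseteq\mathsf{Rlx}$ for $k\geq1$. Coherence has the following standard consequences, where $e$ and $e'$ access the same location and $e$ is po-before $e'$.

- (K1) If both are writing, then $e\prec e'$.
- (K2) If $e$ is writing and $e'$ is reading, then $e\preceq\mathrm{wr}(e')$.
- (K3) If $e$ is reading and $e'$ is writing, then $\mathrm{wr}(e)\prec e'$.
- (K4) If both are reading, then $\mathrm{wr}(e)\preceq\mathrm{wr}(e')$.
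- (K5) Every RMW is the immediate mo-successor of its writer.

We also use the following observation. Suppose that a linear order of $E$ contains $\mathsf{mo}_x$, and that $\mathrm{wr}(e)$ is the last writing event on $x$ before $e$. Then the order contains all fr-edges that leave $e$.

**Reachability.** An execution *terminates* a program if, in each thread, its labels in program order lead from the initial to the final state. *Reachability under $M$* asks whether some execution in $M$ terminates a given program.

### 2.3 Shapes

A *shape* is a cyclic sequence $\tau_1\rho_1\cdots\tau_m\rho_m$ of types $\tau_i$ and edges $\rho_i\in\{\mathsf{po},\mathsf{rf},\mathsf{mo},\mathsf{fr}\}$, with $m\ge1$. The edge $\rho_i$ leads from *position* $i$ to position $i+1$, modulo $m$. Shapes are well typed: rf leads from a writing to a reading type, mo joins writing types, and fr leads from a reading to a writing type.

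An *occurrence* of a shape is a cycle of events with these types and edges. For a set $\Sigma$ of shapes, $M[\Sigma]$ consists of the executions of $M$ in which no shape of $\Sigma$ occurs.

A *po-run* is a maximal cyclic segment of po-edges, and *com-runs* are defined likewise. In an occurrence, a po-run stays in one thread and a com-run stays on one location. A shape is *proper* if it has a conflict edge and at least two po-runs. It is *stale* if some position with operation R is entered by po and left by fr. The following shapes are proper.

| Name | Shape | Stale |
|---|---|---|
| message passing | W po W rf R po R fr | yes |
| store buffering | W po R fr W po R fr | yes |
| S | W po W rf R po W mo | no |
| 2+2W | W po W mo W po W mo | no |

**Sets of shapes.** A set $\Sigma$ is *bounded* if, for some $k$, each of its shapes has at most $k$ com-runs that contain a conflict edge. For example, build an expression from type tests, po, rf, mo, fr, $(\mathsf{po}\cup\mathsf{rf})^+$ and $\mathsf{com}^+$ by union and composition, with at least one edge in every alternative. Requiring this expression to be irreflexive forbids a bounded set of shapes.

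A po-run is *plain* if all its positions have plain types. *Plain accesses are relaxed* under $\Sigma$ if, for some $k\geq0$, each shape of $\Sigma$ has at most $k$ plain po-runs. The situation described in the introduction is $k=0$.

## 3 Undecidability from One Forbidden Shape

In this section we prove Theorem 1. We give an overview (Section 3.1), develop a format for channels (Section 3.2), and state the reduction (Section 3.3). We then prove its soundness (Section 3.4) and completeness (Section 3.5).

**Post's Correspondence Problem.** An instance $\mathcal I$ of PCP is a finite list of pairs $(\alpha_i,\beta_i)$ of non-empty words. A solution is a non-empty index sequence with $\alpha_{i_1}\cdots\alpha_{i_l}=\beta_{i_1}\cdots\beta_{i_l}$. It is undecidable whether a solution exists [16].

### 3.1 Proof Overview

**The challenge.** A guesser thread chooses indices and sends the two resulting words along two channels to a checker, which compares them. The channels must not lose letters. They also cannot acknowledge letters through rf, because one word may run far ahead of the other.

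The idea of [9] is to acknowledge through mo. A receiver writes to a location just before reading it, and two such channels keep each other from skipping. We keep this idea, but face two new demands. Our executions must be almost sequentially consistent, whereas those of [9] already lie outside $\mathsf{SC}_2$. At the same time, every skip must produce the one shape $\sigma$ that we know to be forbidden.

**A helix of channels.** We illustrate the solution for the shape S. There are $n>k$ columns, each with a sender and a receiver, and $n$ locations $x_j$, indexed modulo $n$. Column $j$ executes the blocks $s=j,\,j+n,\,j+2n,\ldots$. Block $s$ is essentially the following, where each read is shown with its intended writer.

| Sender | Receiver |
|---|---|
| $w_1(s)$: write $x_{s-1}$ | $c(s)$: write $x_s$ |
| $w_2(s)$: write $x_s$ | $r_3(s)$: read $x_s$ from $w_2(s)$ |
| $g(s)$: read $x_{s-1}$ from $w_2(s-1)$ | $w_4(s)$: write $x_{s-1}$ |
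| | $h(s)$: read $x_{s-1}$ from $c(s-1)$ |

The receivers read from each other in a circle, and a counting argument shows that $h$ never skips. If $r_3(s-1)$ does not skip either, coherence gives
$$w_4(s)\prec c(s-1)\prec w_2(s-1)\prec w_1(s')$$
for all later blocks $s'$ of the column of $s$. So if $r_3(s)$ skipped ahead to $w_2(s')$, the events $w_1(s'),w_2(s'),r_3(s),w_4(s)$ would form an occurrence of S. By induction, no read $r_3$ skips.

Under SC, the write $c(s)$ would have to precede $c(s-1)$. This cannot hold for all $s$, since $c(s-n)$ precedes $c(s)$ in program order. However, the contradiction needs all $n$ locations, so $\mathsf{SC}_k$ does not detect it.

**Arbitrary shapes.** Suppose that one thread reads and then writes a location, and that a second thread reads this write and then writes the location again. These four events contain an rf-edge, an mo-edge and an fr-edge from the first thread to the second. Passing a token in this way therefore realizes any path of $\sigma$.

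**Long chains.** The two channels from the guesser to the checker create further cycles. We build each channel from $k+1$ helices in series, so that these cycles also need more than $k$ locations.

### 3.2 Links and Rings

**Links.** A *link* is a finite list of *instructions*. Each instruction has a thread, a type and, unless it is a fence, a location. Each reading instruction $b$ also has a *source*, which is another instruction that writes its location, and a *delay* $\delta_b\in\{0,1\}$. RMWs have delay 0. One reading instruction of delay 0 is designated as $\mathit{in}$. Its source is called $\mathit{out}$ and lies in a different thread.

Each thread $\theta$ nondeterministically runs some number $N_\theta\ge1$ of *rounds* $t=0,1,\ldots$. In each round it executes its instructions in list order. Rounds carry the *stamps*
$$\lambda_0,\lambda_1,\lambda_2,\ldots=0,1,2,3,2,3,2,3,\ldots$$
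In round $t$, a writing instruction $a$ writes the value $\langle a,\lambda_t\rangle$. A reading instruction $b$ with source $a$ must read $\langle a,\lambda_{t-\delta_b}\rangle$, and is omitted if $t<\delta_b$. This defines a program, and an *execution of the link* is one that terminates this program.

In round $t$, the instruction $b$ reads from its source in some round $t-\delta_b+o_b(t)$. We call $o_b(t)$ the *offset*, and we call $b$ *exact* if all its offsets are 0. The *thread graph* has one edge for each reading instruction, from the thread of its source to its own thread.

**Lemma 5.** *In every coherent execution of a link, the following hold.*

1. *Offsets are non-negative, even and non-decreasing in $t$. They are 0 when $t-\delta_b\le1$.*
2. *Let $\Theta$ be a set of threads that induces a strongly connected subgraph and has at most one instruction of delay 1. Then every instruction of $\Theta$ with its source in $\Theta$ is exact.*

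*Proof.* Equal stamps belong to rounds of equal parity, and the stamps of rounds 0 and 1 are never repeated. By (K1) and (K4), the round from which $b$ reads never decreases. It strictly increases, because consecutive stamps differ. This proves (1).

Let $b$ belong to thread $\theta$ and its source to thread $\theta'$. Let $o_b$ be the largest offset of $b$, or 0 if $b$ is never executed. Considering the last round of $\theta$, we obtain
$$N_{\theta'}\ \ge\ N_\theta-\delta_b+o_b. \tag{1}$$
Every edge inside $\Theta$ lies on a simple cycle inside $\Theta$. Summing inequality (1) along this cycle gives $\sum o_b\le1$. Offsets are even, so all of them are 0. ∎

An *$N$-execution* of a link is one in which every thread runs $N$ rounds and every reading instruction is exact. It is determined by its mo. A link is *one-way* if its threads split into *senders*, which include the thread of $\mathit{out}$, and *receivers*, which include the thread of $\mathit{in}$, so that no instruction of a sender has its source in a receiver.

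**The handshake.** The simplest link has two threads and four plain instructions, with no delays. The first thread writes a location ($\mathit{out}$), and the second reads it ($\mathit{in}$). The second thread then writes another location, and the first reads it. By Lemma 5, $\mathit{in}$ is exact in every coherent execution. Repeating the list $N$ times gives an $N$-execution in $\mathsf{SC}$. This link is not one-way.

**Rings.** Let $\Lambda=(L_1,\ldots,L_\ell)$ be a sequence of links. The program $P(\Lambda,\mathcal I)$ consists of two copies of $\Lambda$, the $\alpha$-*chain* and the $\beta$-*chain*. Its $2\ell$ links use pairwise disjoint locations.

The values written by each $\mathit{out}$ additionally carry a letter of $\mathcal I$ or the end marker $\bot$. Reading instructions accept any letter, except as stated below. We merge threads as follows.

- The two $\mathit{out}$-threads of $L_1$ become the *guesser*. It chooses one or more indices in turn. For index $i$, it sends $\alpha_i$ on the $\alpha$-chain and $\beta_i$ on the $\beta$-chain, running one round per letter. Finally it sends $\bot$ on both chains.
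- In each chain, the $\mathit{in}$-thread of $L_i$ and the $\mathit{out}$-thread of $L_{i+1}$ become a *forwarder*. It repeatedly runs a round of $L_i$ and then a round of $L_{i+1}$, in which it sends the letter it has just received.
- The two $\mathit{in}$-threads of $L_\ell$ become the *checker*. It repeatedly runs one round on each chain and requires the two letters to be equal. It terminates when both are $\bot$.

We call the merged threads *junctions*. The links form a ring in which neighbors are joined by junctions. If an execution terminates $P(\Lambda,\mathcal I)$, then its restriction to a link, with letters erased, is an execution of that link.

**Lemma 6.** *If an execution terminates $P(\Lambda,\mathcal I)$ and $\mathit{in}$ is exact in every link, then $\mathcal I$ has a solution.*

*Proof.* On each chain, the $t$-th letter received by the checker is the $t$-th letter sent by the guesser. The checker receives the same sequence on both chains, and this sequence ends in $\bot$. So the two guessed words are equal. ∎

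Conversely, suppose that $\mathcal I$ has a solution whose word has length $N-1$. Choose an $N$-execution of each link, attach the letters, and order the events of each junction as its code prescribes. The result terminates $P(\Lambda,\mathcal I)$. We call it a *glued execution*. It is coherent whenever its parts are, since links share no locations.

A set $D$ of conflict edges is *locally acyclic* if $\mathsf{po}\cup\mathsf{rf}\cup D$ is acyclic inside every link.

**Lemma 7.** *Let $D$ be locally acyclic in a glued execution, and let $\gamma$ be a cycle of $\mathsf{po}\cup\mathsf{rf}\cup D$. Then:*

1. *$\gamma$ has a po-edge in every junction;*
2. *for one of the two chains, $\gamma$ has an edge of $D$ in every one-way link of that chain.*

*Proof.* Form a graph from the com-edges of $\gamma$ and all po-edges of the threads in which $\gamma$ has a po-edge. It suffices to prove both claims for a shortest cycle $\gamma'$ of this graph.

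The cycle $\gamma'$ has at most one po-edge in each thread. Indeed, suppose that it has two, $e\to e'$ and $f\to f'$, with $e$ po-before $f$. Then the po-edge $e\to f'$ gives a shorter cycle.

Only po-edges of junctions connect different links. So $\gamma'$ traces a closed walk in the ring that uses each junction at most once. By local acyclicity it does not stay in one link. Hence it goes once around the ring, which proves (1).

In particular, $\gamma'$ traverses one chain from the checker to the guesser. In each one-way link of that chain, it takes an edge from a receiver to a sender. This edge is in neither po nor rf, which proves (2). ∎

### 3.3 Formal Reduction

Let $\sigma=\tau_1\rho_1\cdots\tau_m\rho_m$ be proper. Rotate it so that $\rho_m$ is a conflict edge, and choose a com-edge $\rho_p$ in a different com-run. We define *link A*, which has $n\ge2$ columns $j=0,\ldots,n-1$.

**Threads and locations.** Each column has one thread for each class of positions connected by po-edges. The threads of positions $1,\ldots,p$ are senders, and those of $p+1,\ldots,m$ are receivers.

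Each class of non-fence positions connected by com-edges is assigned a location. In column $j$, the class of $p$ and $p+1$ is assigned $x_j$, and the class of $m$ and $1$ is assigned $x_{j-1}$, with indices modulo $n$. Every other class is assigned a fresh location, private to the column.

**The code of a position.** Position $i$ contributes a list $I_i$ of instructions, in its thread and on its location. For a fence, $I_i$ is that fence. Otherwise $I_i=(u_i,r_i,w_i)$, as follows.

- The write $u_i$ is present only if $i=1$ or $\rho_{i-1}=\mathsf{po}$.
- The read $r_i$ has source $u_i$ if $u_i$ is present, and source $w_{i-1}$ otherwise.
- The write $w_i$ is omitted if $\tau_i$ has operation R and $\rho_i=\mathsf{po}$.

If $\tau_i$ is an RMW type, then $r_i$ and $w_i$ are one and the same RMW instruction. The *principal* instruction $e_i$ is the fence, $r_i$, $w_i$ or this RMW, according to the operation of $\tau_i$. It has type $\tau_i$. All other instructions are plain.

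**The code of a column.** Column $j$ is the list
$$c,\ I_1,\ \ldots,\ I_m,\ a,\ a',\ g,\ h,$$
with the following additional instructions.

| Instruction | In the thread of position | Action | Source |
|---|---|---|---|
| $c$ | $p+1$ | writes $x_j$ | |
| $a$ | $m$ | writes a fresh location $y_j$ | |
| $a'$ | $p+1$ | reads $y_j$ | $a$ |
| $g$ | $1$ | reads $x_{j-1}$ | $w_p$ of column $j-1$ |
| $h$ | $m$ | reads $x_{j-1}$ | $c$ of column $j-1$ |

The instructions $g$ and $h$ of column 0 have delay 1. All other delays are 0. We take $w_p$ and $r_{p+1}$ of column 0 as $\mathit{out}$ and $\mathit{in}$. Senders read only from senders, so the link is one-way.

**Blocks.** We call round $t$ of column $j$ *block* $s=nt+j$, and write $b(s)$ for the event of instruction $b$ in that block. By the choice of delays, $g(s)$ and $h(s)$ read from block $s-1$ when they are exact. The events $g(0)$ and $h(0)$ are omitted.

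**Reduction.** We map $\mathcal I$ to $P(\Lambda,\mathcal I)$, where $\Lambda$ consists of $k+1$ copies of link A, each with $n=k+1$ columns.

### 3.4 Soundness

We first show that the senders and the receivers each realize their part of $\sigma$.

**Lemma 8.** *In every coherent execution of link A, the following hold, where $s$ and $s'$ are blocks of one column.*

1. *Every receiver instruction with its source in a receiver is exact. The receivers of one column run equally many rounds.*
2. *Let $\rho_i$ be a com-edge. Suppose that $r_{i+1}(s')$ reads from $w_i(s)$, or that $\rho_i$ is a conflict edge and $w_i(s)\prec w_{i+1}(s')$. Then $(e_i(s),e_{i+1}(s'))\in\rho_i$.*
3. *If the receivers execute block $s\geq1$, then $e_{p+1}(s),\ldots,e_m(s)$ is a path with edges $\rho_{p+1},\ldots,\rho_{m-1}$.*
4. *If $w_p(s')$ exists, then its column has a path $e_1(s_1),\ldots,e_p(s_p)$ with edges $\rho_1,\ldots,\rho_{p-1}$ and $s_1\ge s_p=s'$.*

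*Proof.* (1) In the thread graph, the reads $r_i$ lead from the thread of $p+1$ through all receivers of the column to the thread of $m$, and $a'$ leads back. These edges have delay 0, so inequality (1) gives equal numbers of rounds. The reads $h$ connect the columns in a circle, and only one of them has delay 1. So Lemma 5(2) applies to the set of all receivers.

(2) For $\rho_i=\mathsf{rf}$ the claim is immediate. Let $\rho_i$ be a conflict edge, so that $e_{i+1}=w_{i+1}$. By (K3) or (K5), the first assumption implies the second. If $\rho_i=\mathsf{mo}$, we are done. If $\rho_i=\mathsf{fr}$, the same two facts give $\mathrm{wr}(r_i(s))\prec w_i(s)\prec w_{i+1}(s')$.

(3) The po-edges follow from the list order. The com-edges follow from items (1) and (2).

(4) Define $s_i$ backwards from $s_p=s'$. If $\rho_i=\mathsf{po}$, let $s_i=s_{i+1}$. Otherwise, let $w_i(s_i)$ be the writer of $r_{i+1}(s_{i+1})$. Then $s_i\ge s_{i+1}$ by Lemma 5(1), and item (2) gives the edge. ∎

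**Lemma 9.** *In every execution of link A that lies in $\mathsf{Coh}[\sigma]$, the instruction $\mathit{in}$ is exact.*

*Proof.* We show by induction on $s$ that $r_{p+1}(s)$, if it exists, reads from $w_p(s)$. For $s=0$ this is Lemma 5(1).

Let $s\geq1$. By Lemma 8(1), $h(s)$ exists and reads from $c(s-1)$. Hence $r_{p+1}(s-1)$ exists, and by induction it reads from $w_p(s-1)$. By (K2), $c(s-1)\prec w_p(s-1)$.

Suppose that $r_{p+1}(s)$ reads from $w_p(s')$ with $s'>s$. By Lemma 8, there is a path with edges $\rho_1,\ldots,\rho_{m-1}$ from $e_1(s_1)$ to $e_m(s)$, where $s_1\ge s'>s$.

The event $g(s)$ is po-before $w_1(s_1)$. By Lemma 5(1), it reads from some $w_p(s'')$ with $s''\ge s-1$. Now (K1) and (K3) give
$$c(s-1)\prec w_p(s-1)\preceq w_p(s'')\prec w_1(s_1). \tag{2}$$
Moreover, $w_m(s)$ is po-before $h(s)$, so $w_m(s)\prec c(s-1)$ by (K2). Thus $w_m(s)\prec w_1(s_1)$, and Lemma 8(2) gives a $\rho_m$-edge from $e_m(s)$ to $e_1(s_1)$. This closes an occurrence of $\sigma$, a contradiction. ∎

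### 3.5 Completeness

**Lemma 10.** *For every $N\geq1$, link A has an $N$-execution in $\mathsf{SC}_{n-1}$.*

*Proof.* The blocks are $0,\ldots,nN-1$. Give a writing event of block $s$ the *rank* $s-\tfrac32$ if it is on $x_{s-1}$, and the rank $s$ otherwise. On each location, let mo order the writing events by rank, breaking ties by list order. Thus, on $x_j$, the blocks appear in the order
$$\ldots,\ s+1,\ s,\ s+n+1,\ s+n,\ \ldots\qquad(s\equiv j \bmod n). \tag{3}$$

A set of at most $n-1$ locations misses some $x_i$. We construct a linear order that contains po, rf and all conflict edges outside $x_i$.

Cut the sequence $0,\ldots,nN-1$ after each $s\equiv i\pmod n$, and reverse each piece. List the blocks in the resulting order, each in list order. For $s\not\equiv i$, block $s+1$ now comes immediately before block $s$, if both exist. For each such pair, move $h(s+1)$ to just after $c(s)$, and move $g(s+1)$ to just after $w_p(s)$.

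*The order contains po.* The blocks of a column lie in distinct pieces, in increasing order. A moved event is the last event of its thread's round, and it moves forward within its piece.

*The order contains rf.* Each $r_l$ and each $a'$ follows its writer, with at most one read $g$ in between. A moved event immediately follows its writer. The remaining reading events are $g(s+1)$ and $h(s+1)$ for $s\equiv i$. They are on $x_i$, and their writers lie in the previous piece.

*The order contains mo and fr outside $x_i$.* On private locations, the blocks appear in increasing order. On $x_j$ with $j\neq i$, they appear as in (3). This gives mo. By the previous paragraph, no writing event separates a reading event outside $x_i$ from its writer. This gives fr. ∎

**Proof of Theorem 1.** Suppose that an execution in $M$ terminates $P(\Lambda,\mathcal I)$. Its restriction to each link lies in $\mathsf{Coh}[\sigma]$. By Lemmas 9 and 6, $\mathcal I$ has a solution.

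Conversely, suppose that $\mathcal I$ has a solution, and glue the executions of Lemma 10. For $|X|\le k$, the set $D=\mathsf{mo}_X\cup\mathsf{fr}_X$ is locally acyclic. By Lemma 7(2), a cycle of $\mathsf{po}\cup\mathsf{rf}\cup D$ would have edges of $D$ in $k+1$ links, and hence on $k+1$ locations. This is impossible, so the glued execution lies in $\mathsf{SC}_k\subseteq M$. ∎

In the occurrence found in Lemma 9, two events share a thread or a location only when the edges of $\sigma$ force them to. So it suffices that $M$ forbids these occurrences, which are the usual form of a litmus test.

Theorem 1 also applies when further axioms forbid patterns that are not cycles.

**Corollary 11.** *Let $\varphi$ be a universal first-order sentence over types, equality, equality of locations, po, rf, mo, fr and $(\mathsf{po}\cup\mathsf{rf})^+$, and suppose that $\varphi$ holds throughout $\mathsf{SC}$. If the model $\{G\in\mathsf{Rlx}:G\models\varphi\}$ forbids a proper shape, then reachability under it is undecidable.*

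*Proof.* Let $\varphi$ have $k\geq1$ variables. By Theorem 1, it suffices to show that $\varphi$ holds in every $G\in\mathsf{SC}_k$. Fix $k$ events of $G$, and let $X$ be the set of their locations.

Split every RMW outside $X$ into a read followed by a write. Then move each write outside $X$, together with its readers, to a fresh location. The resulting execution has no conflict edges outside $X$, and any cycle in it would give a cycle of $\mathsf{po}\cup\mathsf{rf}\cup\mathsf{mo}_X\cup\mathsf{fr}_X$ in $G$. So it lies in $\mathsf{SC}$. All listed relations among the $k$ events are unchanged, so these events satisfy the quantifier-free part of $\varphi$ in $G$. ∎

In particular, Release/Acquire stays undecidable after forbidding finitely many finite patterns over these relations, as long as none of them occurs under SC.

## 4 Undecidability with Unbounded Axioms

In this section we prove Theorem 3. An unbounded axiom may forbid the long cycles of link A, so we give two variants of it. We then show that a model which rejects the first variant must forbid a shape from which the second can be built.

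Throughout, $\sigma$ is stale and proper. We rotate it so that $\rho_{m-1}=\mathsf{po}$, $\tau_m$ has operation R, and $\rho_m=\mathsf{fr}$. Both variants drop $I_m$ and use $h$ as the principal instruction $e_m$, with type $\tau_m$. As a result, the receivers of column $j$ no longer write $x_{j-1}$. Both variants are one-way, and Lemma 8 holds for them with the same proof, with item (2) restricted to $i<m$.

### 4.1 A Link with a Global Write Order

*Link B* is link A with $n=2$ and the change just described.

**Lemma 12.** *In every execution of link B that lies in $\mathsf{Coh}[\sigma]$, the instruction $\mathit{in}$ is exact. For every $N\geq 1$, link B has an $N$-execution in $\mathsf{SC}_1$ in which every cycle of $\mathsf{po}\cup\mathsf{com}$ contains an fr-edge that leaves an event of $g$ or $h$.*

*Proof.* The proof of Lemma 9 is unchanged up to (2). Since $h(s)$ reads from $c(s-1)$, (2) gives an fr-edge from $h(s)$ to $w_1(s_1)$. This edge closes an occurrence of $\sigma$.

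The proof of Lemma 10 is also unchanged, and gives an $N$-execution in $\mathsf{SC}_1$. Let $1,\ldots,l$ be the sender positions that share the location of position 1. Call the events of $I_1,\ldots,I_l$ the *head* of a block. The head of block $s$ contains all writing events of that block on $x_{s-1}$.

Place the head of block $s$ at time $s-\tfrac32$ and the rest of the block at time $s$, each in list order. This order agrees with the ranks, so it contains mo. It contains po, because the previous block of the column is $s-2$ and because $c$ belongs to a receiver. The events $g(s)$ and $h(s)$ read from time $s-1$, and every other reading event immediately follows its writer. So the order contains rf and all fr-edges except those that leave $g$ and $h$. ∎

### 4.2 A Sequentially Consistent Link

Now suppose that $\sigma$ has a conflict edge outside the com-run of $\rho_m$. Choose $\rho_p$ to be the last conflict edge of such a com-run. *Link C* has $n=3$ columns, each with the list
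$$g,\ I_1,\ \ldots,\ I_p,\ d,\ I_{p+1},\ \ldots,\ I_{m-1},\ a,\ a',\ h.$$
Its threads, locations and delays are defined as before. There are three further changes.

- The new instruction $d$ is a plain read of $x_j$ in the thread of $p+1$, with source $w_p$ and delay 0. In column 0, it serves as $\mathit{in}$.
- The list $I_{p+1}$ contains $u_{p+1}$, which is therefore the source of $r_{p+1}$.
- The source of $h$ is $w_q$ of column $j-1$, where $w_q$ denotes the last instruction of a column $j$ that writes $x_j$.

We have $q\ge p+1$, since $\tau_{p+1}$ is writing. Only rf-edges follow $\rho_p$ in its com-run. So $w_{p+2},\ldots,w_q$ are RMWs, each with its predecessor as source.

**Lemma 13.** *In every execution of link C that lies in $\mathsf{Coh}[\sigma]$, the instruction $\mathit{in}$ is exact. For every $N\geq1$, link C has an $N$-execution in $\mathsf{SC}$.*

*Proof.* **Soundness.** If the receivers of column 0 run only one round, we are done by Lemma 5(1). Otherwise we show by induction on $s$ that, whenever the two events exist,
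$$w_{p+1}(s)\prec w_p(s')\quad\text{for all }s'>s\text{ in the column of }s. \tag{4}$$
This suffices. By (K3), the writer of $d(s)$ is mo-before $w_{p+1}(s)$, so (4) and Lemma 5(1) leave only $w_p(s)$.

For $s=0$, the event $d(3)$ belongs to round 1, so it reads from $w_p(3)$. It is po-after $w_{p+1}(0)$, and (4) follows from (K2) and (K1).

Let $s\ge1$, and suppose that $w_p(s')\prec w_{p+1}(s)$ for some $s'>s$. By Lemma 8, there is a path with edges $\rho_1,\ldots,\rho_{m-1}$ from $w_1(s_1)$ to $h(s)$, where $s_1\geq s'>s$. Moreover, $h(s)$ reads from $w_q(s-1)$.

The event $g(s_1)$ is po-before $w_1(s_1)$ and reads from some $w_p(s'')$ with $s''\ge s_1-1>s-1$. By induction, $w_{p+1}(s-1)\prec w_p(s'')$. By Lemma 8(1) and (K5), the events $w_{p+1}(s-1),\ldots,w_q(s-1)$ are consecutive in mo. Together with (K3), this gives
$$w_q(s-1)\prec w_p(s'')\prec w_1(s_1).$$
So there is an fr-edge from $h(s)$ to $w_1(s_1)$. It closes an occurrence of $\sigma$, a contradiction.

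**Completeness.** Let $Y_s$ be block $s$ up to and including $d$, and let $Z_s$ be the rest. Order the events as
$$Y_0,\ Y_1,\ Z_0,\ Y_2,\ Z_1,\ \ldots,\ Y_{3N-1},\ Z_{3N-2},\ Z_{3N-1},$$
and let mo follow this order. The order contains po. Every reading event other than those of $g$ and $h$ immediately follows its writer.

Among the three shared locations, $Y_s$ writes only $x_{s-1}$ and $x_s$, and $Z_s$ writes only $x_s$. Between $w_p(s-1)$ and $g(s)$ lie only $d(s-1)$ and $Z_{s-2}$. Between $w_q(s-1)$ and $h(s)$ lie only the remainder of $Z_{s-1}$ and events of $Y_{s+1}$ and $Z_s$. None of these events writes $x_{s-1}$. Hence the order contains rf and fr as well. ∎

### 4.3 Choosing the Link

**Proof of Theorem 3.** Let every shape of $\Sigma$ have at most $k$ plain po-runs. If some stale shape of $\Sigma$ has conflict edges in two different com-runs, let $L$ be link C for that shape. Otherwise, let $L$ be link B for any stale proper shape of $\Sigma$. Let $\Lambda$ consist of $k+1$ handshakes followed by $L$.

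If an execution in $\mathsf{Rlx}[\Sigma]$ terminates $P(\Lambda,\mathcal I)$, then $\mathcal I$ has a solution by Lemmas 6, 12 and 13.

Conversely, given a solution, glue the $N$-executions described above. The result is coherent, and $\mathsf{po}\cup\mathsf{rf}$ is acyclic by Lemma 7(2) with $D=\emptyset$. Suppose that it contains an occurrence $\gamma$ of some $\sigma'\in\Sigma$.

At least $k+1$ junctions execute only plain accesses, and $\gamma$ has po-edges in at most $k$ of them. By Lemma 7(1), we obtain the following.

> (∗) If a cycle has the same po-edges as $\gamma$, then its conflict edges do not form a locally acyclic set.

If $L$ is link C, every set of conflict edges is locally acyclic. This contradicts (∗).

If $L$ is link B, the conflict edges on any single location form a locally acyclic set. By (∗), $\gamma$ has conflict edges on two locations, so $\sigma'$ has conflict edges in two com-runs. By the choice of $L$, the shape $\sigma'$ is not stale.

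Each fr-edge of $\gamma$ therefore leaves an RMW, or leaves a read that $\gamma$ enters by rf. In the first case it is also an mo-edge, by (K5). In the second case the two edges compose to an mo-edge. So there is a cycle of $\mathsf{po}\cup\mathsf{rf}\cup\mathsf{mo}$ with the same po-edges as $\gamma$. But mo is locally acyclic by Lemma 12, which again contradicts (∗). ∎

## 5 Decidability and the Two Dichotomies

In this section we establish the decidable cases (Section 5.1) and then prove Theorems 2 and 4 (Sections 5.2 and 5.3).

### 5.1 Relaxed Atomics with Ordered Writes

Let $T$ be a set of types with operation W. Let $\mathsf{Rlx}^T$ consist of the executions of $\mathsf{Rlx}$ in which $\mathsf{mo}\cup([T];\mathsf{po};[T])$ is acyclic. Thus $\mathsf{Rlx}^\emptyset=\mathsf{Rlx}$. The next proof follows the approach of [3], which represents relaxed memory by words with pointers. We use a single word for all locations in order to accommodate $T$.

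**Lemma 14.** *Reachability under $\mathsf{Rlx}^T$ is decidable.*

*Proof.* **A transition system.** A configuration consists of the thread states and a word. The first letter of the word is a sentinel, and every other letter carries a location and a value. Each letter is *open* or *closed*, and carries a set of markers. Each thread $\theta$ has a marker $(\theta,x)$ for each location $x$, and one marker $(\theta,*)$. Every marker occurs exactly once. Initially, the word is the open sentinel with all markers.

A fence changes only the thread state. To access $x$, thread $\theta$ chooses a letter $z$ at or after $(\theta,x)$, and proceeds as follows.

- A read requires $z$ to carry $x$ and the value read. It moves $(\theta,x)$ to $z$.
- A write requires $z$ to be open. It inserts a new open letter just after $z$, and moves $(\theta,x)$ there. If its type is in $T$, then $z$ must also be at or after $(\theta,*)$, and this marker moves too.
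- An RMW requires $z$ to be open and to carry $x$ and the value read. It closes $z$, inserts a new open letter just after $z$, and moves $(\theta,x)$ there.

**From runs to executions.** A run defines an execution, with mo given by the final word. The order of the steps contains $\mathsf{po}\cup\mathsf{rf}$. The order of the word contains mo and $[T];\mathsf{po};[T]$.

Assign to each writing event the position of its letter in the final word, and to each read the position of its writer plus $\tfrac12$. The letter of an RMW stays adjacent to that of its writer. So these numbers strictly increase along com. Because of the markers, they do not decrease along $\mathsf{po}_x$. Hence the execution is coherent.

**From executions to runs.** Let $G\in\mathsf{Rlx}^T$. Order its writes linearly, respecting mo and $[T];\mathsf{po};[T]$. Just after each write, insert the RMWs that follow it consecutively in mo. Call the resulting sequence $V$.

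Execute the events in an order that extends $\mathsf{po}\cup\mathsf{rf}$, keeping the word equal to the executed part of $V$. A reading event chooses its writer, which for an RMW is still open by (K5). A write chooses the letter that is to precede it. That letter is open, since a closed letter is immediately followed in $V$ by an executed RMW. The conditions on markers hold by (K1)–(K4) and the choice of $V$.

**Decidability.** We use the theorem on well-structured systems [5, 12]. Suppose that configurations carry a decidable well-quasi-order, and that every step can be matched from every larger configuration. Suppose also that, for each configuration, the minimal predecessors of its upward closure are computable. Then it is decidable whether an upward-closed set, given by its minimal elements, is reachable.

Let $\kappa\le\kappa'$ if the thread states agree and the word of $\kappa$ is a subsequence of that of $\kappa'$, where flags and markers count as part of a letter. This is a well-quasi-order by Higman's lemma. A step that chooses $z$ is matched by the step that chooses the image of $z$.

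Suppose that $\kappa_1$ steps to some $\kappa_2\ge\kappa$. Keep in $\kappa_1$ only the sentinel, the marked letters, the chosen letter and the letters used by the embedding of $\kappa$. The same step still leads to a configuration above $\kappa$. So minimal predecessors have computably bounded length, and can be enumerated. Finally, the configurations with final thread states form an upward-closed set, whose minimal elements consist of the sentinel and marked letters. ∎

If $T$ consists of one non-plain type, then $\mathsf{Rlx}^T$ forbids 2+2W on that type and leaves plain accesses relaxed. So the staleness assumption of Theorem 3 cannot be dropped.

### 5.2 Bounded Axioms

**Proof of Theorem 2.** A shape that is not proper has no occurrence in $\mathsf{Rlx}$. If it has no conflict edge, an occurrence would be a cycle of $\mathsf{po}\cup\mathsf{rf}$. Otherwise it has at most one po-run, and contracting that run would give a cycle on one location. So if $\Sigma$ has no proper shape, then $\mathsf{Rlx}[\Sigma]=\mathsf{Rlx}$, and Lemma 14 gives decidability.

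Suppose that $\Sigma$ has a proper shape $\sigma$, and let $k\geq1$ witness that $\Sigma$ is bounded. Every occurrence of a shape of $\Sigma$ has conflict edges on at most $k$ locations. Hence $\mathsf{SC}_k\subseteq\mathsf{Rlx}[\Sigma]\subseteq\mathsf{Coh}[\sigma]$, and Theorem 1 gives undecidability. In particular, $\mathsf{Rlx}[\Sigma]\neq\mathsf{Rlx}$. ∎

Dropping the acyclicity of $\mathsf{po}\cup\mathsf{rf}$ does not help: reachability under $\mathsf{Coh}[\Sigma]$ is undecidable for every finite $\Sigma$. To see this, let $\Lambda$ consist of $\ell$ handshakes. By Lemma 7(1), every cycle of the glued execution has at least $2\ell$ edges, so no shape of $\Sigma$ occurs when $\ell$ is large.

### 5.3 Fragments of RC11

**The model.** We use RC11 [15] without non-atomic accesses, and with each RMW represented as one event. The plain types are the relaxed ones. Let $\mathsf{Rel}$, $\mathsf{Acq}$ and $\mathsf{Sc}$ be the sets of releasing, acquiring and sc events, and let $\mathsf F^{sc}$ be the set of sc fences. The subscript $=$ restricts a relation to pairs on a common location, and $\ne$ restricts it to the other pairs. Define

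$$\begin{aligned}
\mathsf{sw}&=[\mathsf{Rel}];([\mathsf F];\mathsf{po})^?;[\mathsf W\cup\mathsf U];\mathsf{po}_=^?;\mathsf{rf}^+;(\mathsf{po};[\mathsf F])^?;[\mathsf{Acq}],\\
\mathsf{hb}&=(\mathsf{po}\cup\mathsf{sw})^+,\\
\mathsf{scb}&=\mathsf{po}\cup(\mathsf{po}_{\ne};\mathsf{hb};\mathsf{po}_{\ne})\cup\mathsf{hb}_=\cup\mathsf{mo}\cup\mathsf{fr},\\
\mathsf{psc}&=\big(([\mathsf{Sc}]\cup[\mathsf F^{sc}];\mathsf{hb}^?);\mathsf{scb};([\mathsf{Sc}]\cup\mathsf{hb}^?;[\mathsf F^{sc}])\big)\ \cup\ \big([\mathsf F^{sc}];(\mathsf{hb}\cup\mathsf{hb};\mathsf{com}^+;\mathsf{hb});[\mathsf F^{sc}]\big).
\end{aligned}$$

RC11 consists of the executions of $\mathsf{Rlx}$ in which $\mathsf{hb};\mathsf{com}^+$ is irreflexive and psc is acyclic.

**Lemma 15.** *Every execution in $\mathsf{Rlx}$ that violates RC11 has a cycle of $\mathsf{po}\cup\mathsf{com}$ whose po-edges all lie in threads with a non-relaxed event. If there is no sc fence, the cycle can be chosen so that its conflict edges are all on one location or all join sc events.*

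*Proof.* Expand the violation into basic edges. If an hb-path contains an sw-edge, then every po-edge of its expansion lies in the thread of an endpoint of an sw-edge. Otherwise the path stays in one thread.

In a violation of the first axiom, the hb-path contains an sw-edge, by coherence. The conflict edges come from $\mathsf{com}^+$, so they are on one location.

For the second axiom, note that $\mathsf{psc}\subseteq[\mathsf{Sc}];(\mathsf{hb}\cup\mathsf{hb}^?;\mathsf{com}^+;\mathsf{hb}^?);[\mathsf{Sc}]$. So every hb-path starts or ends at an sc event. Without sc fences, $\mathsf{psc}\subseteq[\mathsf{Sc}];(\mathsf{hb}\cup\mathsf{mo}\cup\mathsf{fr});[\mathsf{Sc}]$, so the conflict edges join sc events. ∎

**Proof of Theorem 4.** Suppose that $\mathcal L$ has no releasing type or no acquiring type. Then $\mathsf{hb}=\mathsf{po}$, and the first axiom follows from coherence. The sc events are all reads or all writes. If they are reads, then $\mathsf{psc}\subseteq\mathsf{po}$ and the model is $\mathsf{Rlx}$. If they are writes, then $\mathsf{psc}=[\mathsf{Sc}];(\mathsf{po}\cup\mathsf{mo});[\mathsf{Sc}]$. Since mo is transitive, the model is then $\mathsf{Rlx}^T$, with $T$ the type of sc writes. Lemma 14 applies in both cases.

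Now suppose that $\mathcal L$ has both kinds of types. We choose a stale proper shape $\sigma$ over $\mathcal L$ that RC11 forbids, and let $\Lambda$ be a handshake followed by link B or link C for $\sigma$. As in Section 4.3, the reduction is sound and the glued execution lies in $\mathsf{Rlx}$.

It remains to show that this execution satisfies RC11. The guesser has only relaxed events, so the cycle of Lemma 15 would have no po-edge in the guesser. By Lemma 7(1), it suffices to check that its conflict edges would be locally acyclic. Below, R and W denote relaxed accesses.

*Case 1: $\mathcal L$ contains sc fences.* Take
$$\sigma=\mathrm W\ \mathsf{po}\ \mathsf F^{sc}\ \mathsf{po}\ \mathrm R\ \mathsf{fr}\ \mathrm W\ \mathsf{po}\ \mathsf F^{sc}\ \mathsf{po}\ \mathrm R\ \mathsf{fr}.$$
An occurrence gives a psc-cycle through its fences. We use link C, for which every set of conflict edges is locally acyclic.

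*Case 2: $\mathcal L$ contains no sc fences.* Take
$$\sigma=\mathrm W\ \mathsf{po}\ \xi\ \mathsf{rf}\ \eta\ \mathsf{po}\ \mathrm R\ \mathsf{fr}.$$
Here $\xi$ is a releasing access of $\mathcal L$, or a releasing fence followed in po by W. Likewise, $\eta$ is an acquiring access of $\mathcal L$, or R followed in po by an acquiring fence. An occurrence violates the irreflexivity of $\mathsf{hb};\mathsf{fr}$.

We use link B. By Lemma 12, the conflict edges on any one location are locally acyclic. So are the conflict edges between sc events, because $g$ and $h$ are relaxed. ∎

## 6 Related Work

The closest work is that of Conrado and Pavlogiannis [9], which strengthens the undecidability result of Abdulla et al. [1]. From [9] we take the acknowledgments through mo, the idea that channels can keep each other from skipping, and the tagging of values with writers and counters. The guesser and checker scheme for PCP is also used in [1, 4]. Link C is related to the protocols of those two papers, in which a receiver reads back its own write to confirm that the sender has not advanced. What we add is the helix, the treatment of an arbitrary shape, and the gluing argument, which together let one reduction serve a whole interval of models.

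Atig et al. [7, 8] classify models obtained by relaxing program order over a single shared memory. Conrado et al. [11] prove that $\mathsf{Coh}$, which they call Relaxed, is undecidable with two threads and two locations. The remark in Section 5.2 extends undecidability to $\mathsf{Coh}[\Sigma]$, with more threads. Abdulla et al. [3] prove decidability for the relaxed fragment of the promising semantics with boundedly many promises.

The decidable variants of Release/Acquire [14, 18] avoid Theorem 1 in the two ways it leaves open to a model that forbids message passing. The weak and localized variants give up coherence. The strong variant contains no $\mathsf{SC}_k$.

Reasoning about weak memory through cycles goes back to Shasha and Snir [17], and underlies herd [6] and Kater [13]. Recent metatheorems treat executions of bounded treewidth for MSO-definable models [10], and place robustness in PSPACE for prefix-closed models definable in Kleene algebra with tests [11]. Our results are a negative counterpart for unrestricted reachability.

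## 7 Conclusion

We have shown that the undecidability of Release/Acquire is one instance of a general rule. Every non-redundant bounded set of forbidden shapes makes relaxed atomics undecidable. So does every set that forbids a stale proper shape and leaves plain accesses relaxed. In RC11, the fragments with relaxed reads and writes become undecidable exactly when they can synchronize.

Our results do not classify the remaining unbounded sets of shapes, models that are not coherent, or the fragments of RC11 that lack relaxed reads or relaxed writes.
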